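# The Minimax Regret of the Age of Incorrect Information for Unknown Hidden Markov Sources: A Phase Transition at Packet Loss One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor pays to pull readings of an unknown source through a channel that delivers each packet with probability $\rho$. It seeks to minimize the Age of Incorrect Information (AoII) plus the transmission cost. Kriouile and Assaad studied this problem for a symmetric Markov source with one unknown parameter, using an extra bit in each packet. We consider arbitrary unknown hidden Markov sources with $S$ states, give the monitor only the delivered readings, and compare it with the best causal policy that knows the source. For $\mathrm{polylog}\,T\le S\le\sqrt T$, we prove that the minimax regret over $T$ slots is
$$S^{2(1-\gamma)}\,T^{\gamma},\qquad \gamma=\max\Big\{\frac23,\ \frac{2(1-\rho)}{2-\rho}\Big\},$$
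up to factors polynomial in $\log T$ and in the memory of the source. Packet loss therefore leaves the exponent unchanged until half of the packets are lost, and then drives it continuously to one. We also show that one extra bit per packet, used to resend lost readings, makes the optimal exponent $2/3$ for every $\rho$.

## I. Introduction

The Age of Information [1] measures how old the monitor's knowledge is. The AoII [2] measures how long that knowledge has been wrong. When the monitor schedules the updates [3], it does not observe the AoII and must infer it from a model of the source. If the model is unknown, it has to be learned from the same costly and unreliable transmissions that are being scheduled.

This learning problem was posed by Kriouile and Assaad [4]. They point out that a poor early estimate may recommend never transmitting, which ends all learning. They give an algorithm with an $O(\log T)$ regret bound for a fully observed symmetric chain with one unknown transition probability. Their constant depends on the distance of that probability from a critical value. Their sensor also attaches to each packet a bit recording a one-step transition.

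Later work treats general transition matrices when they are known [5], [6]. For an unknown matrix and a memoryless loss, Saurav, Shroff and Liang [7] study convergence to a greedy rule. Tight regret bounds exist for remote estimation when the unknown is the channel delay [8]. Regret bounds for average-cost partially observable problems use a known observation model [9], [10] or rank conditions [11]. None of these results determines the cost of not knowing a general source, or says whether the extra bit of [4] is needed.

We answer both questions through a connection with *lossy population recovery* [12], the problem of estimating the probability of a string from randomly erased samples. The mean AoII is a sum of probabilities that a value is absent from a window of readings, and an erasure can hide the one reading that matters. Moitra and Saks [13] brought complex analysis to population recovery. Polyanskiy, Suresh and Wu [14] found its sharp rate and its elbow at erasure probability $1/2$; see also [15]. We borrow their three-lines argument and the form of their extremal function. The exponent $2/3$ is familiar from learning with paid observations [16].

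Two obstacles separate that estimation problem from ours. First, the optimal scheduler can depend on its entire history, so we must control estimation errors along an adaptive trajectory. Second, the sharp lower bound of [14] uses strings whose length is polynomial in the inverse accuracy, and these do not fit into a small source with short memory.

The contributions are the following.

- We show that the law of the erased readings determines the cost of optimal policies with a Hölder modulus. No identifiability or rank condition is needed (Proposition 2).
- We give an algorithm with regret of order $S^{2(1-\gamma)}T^\gamma$ (Theorem 1).
- We prove a matching lower bound for every $\rho$ and every positive transmission cost (Theorem 2). As a step, we obtain the sharp population recovery exponent with strings of only polylogarithmic length (Lemma 5).
- We determine the value of an extra bit. It does not change the exponent when $\rho\ge1/2$, and it saves a power of $T$ when $\rho<1/2$ (Theorem 3).
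- We show that the transition requires hidden states. For a fully observed chain with an arbitrary unknown matrix, the readings alone give exponent $2/3$ for all $\rho$ (Theorem 4).

## II. System Model

### A. Network description

A source $Q=(P,f,z_0)$ is an irreducible aperiodic Markov chain $Z(t)$ with at most $S$ states, transition matrix $P$ and initial state $z_0$, together with the readings $X(t)=f(Z(t))\in\{0,\dots,N-1\}$. Noisy readings are covered by including the noise in the state. The source is *fully observed* if $f$ is injective. We write $\nu$ for the stationary law of $P$.

The channel variables $c(t)$ are i.i.d. Bernoulli$(\rho)$, with $\rho\in(0,1]$, and are independent of the source. Put $Y(t)=X(t)$ if $c(t)=1$, and $Y(t)={?}$ otherwise. In slot $t$ the monitor chooses $d(t)\in\{0,1\}$. If $d(t)=1$, it *pulls* and observes $Y(t)$. It observes nothing else. As in [4], its estimate $\hat X(t)$ is the last delivered reading, and $\hat X(0)=X(0)$.

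### B. AoII metric

The AoII is $A(t)=0$ if $\hat X(t)=X(t)$, and $A(t)=A(t-1)+1$ otherwise. The cost of slot $t$ is
$$C(t)=A(t)+\lambda d(t),\qquad\lambda>0.$$
Its expectation is that of the mean-AoII cost used in [4].

### C. Memory of the source

Fix a horizon $T\ge\max\{2,S,N\}$ and put $\varepsilon=T^{-4}$. We write $Y_{a:b}=(Y(a),\dots,Y(b))$, and TV for total variation distance.

**Definition 1.** A source has *memory* $\tau$ if the following hold.

- **(M1)** $\mathrm{TV}(P^\tau(z,\cdot),\nu)\le\varepsilon$ for every state $z$.
- **(M2)** From every state, each given value in the range of $f$ occurs in $Y_{1:\tau}$ with probability at least $1-\varepsilon$.
- **(M3)** If $Z(0)\sim\nu$, the expected TV distance between the law of $Z(\tau)$ given $(Z(0),Y_{1:\tau})$ and its law given $Y_{1:\tau}$ is at most $\varepsilon$.

We denote the class of these sources by $\mathcal Q(S,\tau)$.

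The conditions say that the chain mixes, that its values recur, and that its filter forgets the initial state. They are mild.

**Proposition 1.** Suppose that $P^k(z,\cdot)\ge\alpha\xi(\cdot)$ for all $z$, where $\xi$ is a probability vector, and that each value in the range of $f$ has stationary probability at least $p_0$. Then the source has memory $\tau$ whenever
$$\tau\ge C_0\log T\left[\frac{k\log(2/p_0)}{\alpha\rho p_0}+\frac{k}{\alpha(1-\rho)^{k-1}}\right],$$
where $C_0$ is absolute. The second term can be dropped for a fully observed source.

*Proof.* See Appendix A. ∎

In particular, when $\rho<1$, every source has memory $O(\log T)$.

## III. Problem Formulation

For a causal, possibly randomized policy $\phi$, let $J_Q(\phi)=\mathbb E\sum_{t=1}^TC(t)$. The regret is
$$\mathrm{Reg}_\phi(T,Q)=J_Q(\phi)-\min_{\phi'}J_Q(\phi'),$$
where the minimum is over all causal policies. The learner knows $T,S,\tau,N,\rho,\lambda$, but not $Q$. Define
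$$\theta=\min\Big\{1,\frac{\rho}{1-\rho}\Big\},\qquad \gamma=\frac{2}{2+\theta},\qquad B=\tau+\lambda .$$
In the upper bounds, $\lesssim$ hides absolute constants.

### A. Structural results

Let $\bar C(t)=\min\{A(t),\tau\}+\lambda d(t)\in[0,B]$ be the *truncated cost*. If $A(t)>\tau$, then $\hat X(t-\tau)$ does not occur among the next $\tau$ readings. By (M2), this has probability at most $\varepsilon$. Since $A(t)\le T$, every policy satisfies
$$J_Q(\phi)\le \mathbb E\sum_{t=1}^T\bar C(t)+1. \tag{1}$$

An *initial condition* is a law for $(Z(0),A(0))$ together with a known estimate $\hat X(0)$. This estimate is either in the range of $f$ or is a symbol $\perp$ that matches nothing. The *cold start* has $Z(0)\sim\nu$, $A(0)=\infty$ and $\hat X(0)={\perp}$.

**Lemma 1.** Let $Q\in\mathcal Q(S,\tau)$ and $n\le T$. Suppose that a policy has expected truncated cost $J$ over $n$ slots from some initial condition. Then there is a policy with expected truncated cost at most $J+4\tau B$ from every initial condition.

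*Proof.* See Appendix B. ∎

Fix a block length $L=\tau\ell\le T$, with $\ell$ an integer. Let $V_Q(\phi)$ be the expected truncated cost of $L$ slots from the cold start, and let $V_Q^*$ be its minimum. A deterministic policy attains this minimum, and we call such a policy *block-optimal*. Conditioning on the monitor's history and applying Lemma 1 gives the following.

**Corollary 1.** Under any policy, any $L$ fixed consecutive slots have expected cost at least $V_Q^*-4\tau B$.

### B. What erased readings reveal about the cost

Fix $Q,Q'\in\mathcal Q(S,\tau)$ and a deterministic policy $\phi$, run from the cold start. Put $s(t)=\max\{t-\tau,0\}$ and
$$g_t^Q=\mathbb E_Q[\bar C(t)\mid Y_{1:s(t)}].$$
Let $v_t$ be the TV distance between the laws of $Y_{s(t)+1:t}$ given $Y_{1:s(t)}$ under $Q$ and $Q'$. If the conditioning word is impossible under one source, set $v_t=1$ and set the undefined $g_t$ to zero.

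**Lemma 2.** $|g_t^Q-g_t^{Q'}|\le 2Bv_t^\theta$.

*Proof.* All expectations are conditional on $Y_{1:s(t)}$. We have
$$\min\{A(t),\tau\}=\sum_{j=1}^\tau\mathbf 1\{A(t)\ge j\}.$$
From the cold start, the events with $j>t$ equal the event with $j=t$. So fix $j\le\min\{t,\tau\}$.

Let $K$ count the slots in $(t-j,t]$ whose reading equals $\hat X(t-j)$. Then $A(t)\ge j$ exactly when $K=0$ and nothing is delivered in this window. Given $Y_{1:t-j}$ and the source path, the probability of no delivery is $w=(1-\rho)^i$, where $i$ is the number of pulls that $\phi$ makes in the window if all of them fail. Thus $w$ is a function of $Y_{1:t-j}$. The two probabilities of $\{A(t)\ge j\}$ therefore differ by $F(0)$, where
$$F(z)=\mathbb E_Q[wz^K]-\mathbb E_{Q'}[wz^K].$$

On the unit disk, $|F|\le2$. Let $K'$ count the slots of the window in which $Y$ equals $\hat X(t-j)$. Given $Y_{1:t-j}$ and the source path, $K'$ is Binomial$(K,\rho)$. Hence
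$$F(1-\rho+\rho\zeta)=\mathbb E_Q[w\zeta^{K'}]-\mathbb E_{Q'}[w\zeta^{K'}].$$
The variable $w\zeta^{K'}$ is a function of $Y_{1:t}$. It follows that $|F|\le2v_t$ on the disk
$$\mathbb D_\rho=\{1-\rho+\rho\zeta:|\zeta|\le1\}.$$

If $\rho\ge1/2$, this disk contains $0$. Otherwise we argue as in [14]. The map $z\mapsto(1+z)/(1-z)$ sends the unit circle to the line with real part $0$, the boundary of $\mathbb D_\rho$ to the line with real part $1/\theta$, and $0$ to $1$. Hadamard's three-lines theorem gives $|F(0)|\le2^{1-\theta}(2v_t)^\theta=2v_t^\theta$.

Sum over $j$. Since $d(t)$ is a function of $Y_{1:t-1}$, the transmission cost adds at most $\lambda v_t$. ∎

The next two lemmas control how these errors add up over a block. We write $H^2(\mu,\mu')=\sum(\sqrt\mu-\sqrt{\mu'})^2$ for the squared Hellinger distance.

**Lemma 3.** Let $\mu,\mu'$ be laws of finite-valued variables $(W_1,\dots,W_\ell)$ at Hellinger distance at most $H$. Let $v_j$ be the TV distance between their conditional laws of $W_j$ given $W_{1:j-1}$, taken to be $1$ when undefined. Then
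$$\mathbb E_\mu\sum_{j=1}^\ell v_j^\theta\le2\ell(2H^2/\ell)^{\theta/2}+8\ell H^2.$$

*Proof.* See Appendix C. ∎

**Lemma 4.** If $\phi$ is block-optimal for $Q'$, then $\Psi=\sum_{t=1}^Lg_t^{Q'}$ satisfies $\mathrm{Var}_{Q'}(\Psi)\le9\tau LB^2$.

*Proof.* See Appendix D. ∎

**Proposition 2.** Let $H=H(Q,Q')$ be the Hellinger distance between the stationary laws of $Y_{1:L}$. If $\phi$ is block-optimal for $Q'$, then
$$|V_Q(\phi)-V_{Q'}(\phi)|\lesssim BL\big[(H^2/\ell)^{\theta/2}+H^2\big].$$

*Proof.* Write
$$V_Q(\phi)-V_{Q'}(\phi)=\mathbb E_Q\sum_t(g_t^Q-g_t^{Q'})+(\mathbb E_Q\Psi-\mathbb E_{Q'}\Psi).$$
For $t$ in one residue class modulo $\tau$, the $\ell$ windows $(s(t),t]$ partition an initial segment of the block. Apply Lemmas 2 and 3 to each class. The first term is then at most $2BL[2(2H^2/\ell)^{\theta/2}+8H^2]$ in absolute value.

For the second term, center $\Psi$ under $Q'$ and use the identity
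$$\mu-\mu'=(\sqrt\mu-\sqrt{\mu'})^2+2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'}).$$
By Cauchy–Schwarz and Lemma 4, its absolute value is at most
$$LBH^2+2H\sqrt{\mathrm{Var}_{Q'}\Psi}\le LBH^2+6BL(H^2/\ell)^{1/2}.$$
The claim follows because $H^2/\ell\le2$ and $\theta\le1$. ∎

## IV. Unknown Source Parameters

Group the sources of $\mathcal Q(S,\tau)$ by their number of states, by $f$, by $z_0$, and by the integers $\lfloor ST^4P(z,z')\rfloor$. Choose one source from each group, and call the resulting set $\mathcal N$. Counting gives
$$\log(T|\mathcal N|)\le D:=10S^2\log T.$$

**Algorithm 1.** Set
$$\delta=(\tau D/T)^{\theta/(2+\theta)},\qquad \ell=\lceil1/\delta\rceil,\qquad L=\tau\ell,\qquad m=\lceil D\delta^{1-2/\theta}\rceil.$$
Divide time into episodes, each made of $\tau$ idle slots followed by a block of $L$ slots.

1. In the first $m$ blocks, pull in every slot.
2. Choose $\hat Q\in\mathcal N$ maximizing the product of the stationary probabilities of the $m$ observed words.
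3. In every later block, run a block-optimal policy $\hat\phi$ for $\hat Q$ as if from a cold start.

**Theorem 1.** For every $Q\in\mathcal Q(S,\tau)$, Algorithm 1 satisfies
$$\mathrm{Reg}(T,Q)\lesssim(\lambda+\tau)\,(\tau S^2\log T)^{1-\gamma}\,T^\gamma .$$

**Theorem 2.** Fix $\rho\in(0,1]$, $\lambda>0$ and $N\ge4$. Let $T$ be sufficiently large, $\tau\ge\log^8T$, and $\log^{16}T\le S\le\sqrt T$. For every learner there is a source $Q\in\mathcal Q(S,\tau)$ with
$$\mathrm{Reg}(T,Q)\ge \frac{S^{2(1-\gamma)}\,T^\gamma}{\log^{25}T}.$$

For example, the optimal exponent is $2/3$ at $\rho=1/2$, $4/5$ at $\rho=1/3$, and $18/19$ at $\rho=1/10$.

In the *extra-bit model*, each packet also carries one bit. The sensor computes it from the readings taken at the pulls so far, including lost ones, and from the acknowledgments. The benchmark is unchanged.

**Theorem 3.** In the extra-bit model, Theorems 1 and 2 hold with $\gamma=2/3$ for every $\rho$. The upper bound uses a modified algorithm and has an additional factor $\rho^{-1}\log(2N)$.

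*Proof.* See Appendix H. ∎

**Theorem 4.** Without extra bits, run Algorithm 1 with $\theta$ replaced by $1$. Then
$$\mathrm{Reg}(T,Q)\lesssim\Gamma\,(\lambda+\tau)(\tau S^2\log T)^{1/3}T^{2/3}$$
in each of the following cases.

- (a) The class and $\mathcal N$ are restricted to fully observed sources, and $\Gamma=\tau/\rho^2$.
- (b) The class is all of $\mathcal Q(S,\tau)$, and $\Gamma=(2\tau/\rho)^{2S}$.

*Proof.* See Appendix I. ∎

**Remark 1.** Let $\tau$ be polylogarithmic. By Theorem 4(b), regret $T^{2/3+o(1)}$ is achievable when $S=o(\log T/\log\log T)$. By Theorem 2, polylogarithmically many states already force the exponent $\gamma$. Thus $\gamma$ is the best exponent of any guarantee that is polynomial in $S$ and $\tau$.

**Remark 2.** In [4], regret is measured against $TC^*$, where $C^*$ is the optimal long-run average cost. Applying Lemma 1 and (1) to successive windows of length $T$ gives $TC^*\ge\min_\phi J_Q(\phi)-4\tau B-1$. Our upper bounds therefore hold for that definition after adding $4\tau B+1$.

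## V. Proof of Theorem 1

If $\delta>1$, the claim follows from (1). Assume $\delta\le1$. Then
$$m(L+\tau)\lesssim\tau D\delta^{-2/\theta}=T\delta. \tag{2}$$
By (1) and (2), we may also assume that exploration ends before time $T$.

The true source and its representative in $\mathcal N$ can be coupled to agree for $T$ slots with probability at least $1-T^{-3}$. The total cost is at most $T(T+\lambda)$, so replacing one by the other changes the expected cost of any policy by at most $B$. We may therefore assume $Q\in\mathcal N$.

By (1), it suffices to bound the learner's truncated cost. In each block, this is at most the cost computed from a cold start. By (M1) and the idle slots, the joint law of the blocks is within $T\varepsilon$ of that of independent stationary blocks. Passing to the latter law changes the expected truncated cost by at most $B$.

Apply Markov's inequality to the square root of the likelihood ratio. A given $Q'\in\mathcal N$ has likelihood at least that of $Q$ with probability at most $\exp(-mH^2(Q,Q')/2)$. A union bound shows that, with probability at least $1-1/T$,
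$$H^2(Q,\hat Q)\le2D/m. \tag{3}$$

Let $\phi^*$ be block-optimal for $Q$. Since $\hat\phi$ is block-optimal for $\hat Q$,
$$V_Q(\hat\phi)-V_Q^*\le[V_Q(\hat\phi)-V_{\hat Q}(\hat\phi)]+[V_{\hat Q}(\phi^*)-V_Q(\phi^*)].$$
Proposition 2 applies to both brackets. We have $m\ell\ge D\delta^{-2/\theta}$ and $m\ge D/\delta$. On the event (3), therefore,
$$V_Q(\hat\phi)-V_Q^*\lesssim BL\Big[\Big(\frac D{m\ell}\Big)^{\theta/2}+\frac Dm\Big]\lesssim BL\delta.$$

By Corollary 1, the benchmark pays at least $V_Q^*-4\tau B$ in each block. Including its idle slots, each complete episode after exploration thus contributes $O(BL\delta+\tau B)=O(BL\delta)$ to the regret. There are at most $T/L$ such episodes.

By (2), exploration and the last incomplete episode cost $O(BT\delta)$. The failure of (3) contributes at most $B$. The total is $O(BT\delta)$, which is the stated bound because $\theta/(2+\theta)=1-\gamma$. ∎

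## VI. Proof of Theorem 2

In this section and in Appendices E–G, implied constants may depend on $\rho$ and $\lambda$. Put $\Lambda=\log T$.

The source will repeatedly announce a context and then pose a test. Whether a pull at the end of the test is worthwhile depends on a hidden sign attached to the context. The sign can be learned only by making other, wasteful pulls.

### A. Two laws that are hard to distinguish after erasures

**Lemma 5.** For every $\delta\in(0,1]$ there are $n\lesssim\log^3(e/\delta)$ and $\Delta_0,\dots,\Delta_n\in[-2,2]$ with
$$\sum_K\Delta_K=0,\qquad\sum_K\frac{\Delta_K}{K+1}\gtrsim\frac{\delta}{\log(e/\delta)},$$
such that the following holds. Let $\mu_\pm$ be the law on $\{0,1\}^n$ that draws $K$ with probability $(1\pm\Delta_K/4)/(n+1)$ and then draws a uniform string with $K$ zeros. Erase each coordinate independently with probability $1-\rho$. The resulting laws $\tilde\mu_\pm$ satisfy
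$$\mathrm{KL}(\tilde\mu_+\|\tilde\mu_-)\le\iota$$
for some positive $\iota\lesssim n^2\delta^{2/\theta}$.

*Proof.* See Appendix E. ∎

### B. The sources

Set
$$b=\lfloor\log_2(S/\Lambda^{16})\rfloor,\qquad\delta=(4^b/T)^{\theta/(2+\theta)},$$
and take $n=O(\Lambda^3)$ from Lemma 5. Let $R=\lceil\Lambda^4\rceil$, $\eta=\Lambda^{-7}$ and $h=\lceil\lambda/\rho\rceil+1$. Let $U$ be the power of two in $[\Lambda^6,2\Lambda^6)$.

A *context* is a pair $(i,j)$ of $b$-bit words. For each array of signs $\sigma=(\sigma_{ij})$, the source $Q_\sigma$ emits independent *frames*. Each frame draws a uniform context and an independent uniform delay $u\in\{0,\dots,U-1\}$. It has three parts.

1. **Header.** Let $\beta_1,\beta_2,\dots,\beta_e$ be the bits of $u$, $i$ and $j$, in that order. The header consists of constant runs with symbols
$$3,\ 2,\ \beta_1,\ 2,\ \beta_2,\ \dots,\ 2,\ \beta_e,\ 2,\ 1,\ 0.$$
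Each run has length $R$, except the last, which has length $R+u$.
2. **Probe part.** These $n$ slots are all zero with probability $1-\eta$. Otherwise they are drawn from $\mu_{\sigma_{ij}}$.
3. **Decision part.** Independently of the rest, these $h$ slots are all ones with probability $q$, and all zeros otherwise. The value $q\in(0,1)$ is fixed in Appendix G.

Parts 2 and 3 form the *test*. At time $0$, a frame has just ended with the symbol $0$. A frame has $O(\Lambda)$ runs, and its length is less than $2U$.

**Lemma 6.** For large $T$, every $Q_\sigma$ belongs to $\mathcal Q(S,\tau)$.

*Proof.* Draw the bits of $u$ and $i$ only when they are displayed. The state consists of the position in the frame, the displayed part of $u$, and one of the following, according to the position:

- the displayed part of $i$;
- the pair $(j,\sigma_{ij})$;
- the current probe symbol and the number of probe zeros still to come;
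- the decision symbol.

The transition that draws $j$ also forgets $i$, so the $4^b$ signs are stored in the transition matrix. The number of states is at most $2U^2\,2^{b+1}(n+1)\le S$. The reachable states form an irreducible chain. It is aperiodic because frame lengths take consecutive values.

Two copies of the chain begin their next frames less than $2U$ slots apart. Their delays can be coupled so that, with probability at least $1/2$, this lag decreases by the smaller of itself and $U/2$. The copies therefore meet within $10U$ slots with probability at least $1/16$. Since $\tau/U\ge\Lambda^2/2$, (M1) follows.

Any $\tau$ slots contain $\Omega(\Lambda^2)$ complete frames, and each frame contains all four symbols. This gives (M2).

Finally, an unerased adjacent pair $(3,2)$ identifies the state exactly. Given a word $Y_{1:\tau}$ containing such a pair, $Z(0)$ and $Z(\tau)$ are independent. Each frame supplies one with probability $\rho^2$, which gives (M3). ∎

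### C. Reduction to the tests

Attach an i.i.d. sequence of channel outcomes to each run, and use them for the successive pulls in that run. Put $k=\lceil4\Lambda/\rho\rceil$. Modify the channel so that the $k$-th pull in a run succeeds if all earlier ones failed. This changes the outcomes with probability at most $T^{-3}$, and changes any expected cost by $O(1)$. We work with the modified channel.

Let $G\le k$ be the number of pulls needed for a delivery in a run. Call a policy *disciplined* if it pulls in exactly the first $G$ slots of each run. Such a policy decodes every header, and enters each test with estimate $0$ and AoII $0$. Its cost in any frame is at most some $K_0=O(\Lambda^6)$.

**Lemma 7.** For every learner there is a disciplined learner whose expected cost is at most $K_0$ larger, under every $Q_\sigma$.

*Proof.* See Appendix F. ∎

Put $\kappa=\mathbb EG-1$. For a disciplined policy, each unit of AoII at the end of a test is paid $\kappa$ more times, on average, in the following run. Define the *test cost* as the cost within the test plus $\kappa$ times its final AoII. The remaining expected cost is the same for all disciplined policies.

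A *plan* is a deterministic causal rule for pulling during one test. Its *excess* $e_\pm\ge0$ is its expected test cost under the sign $\pm$, minus the minimum over all plans. A plan is *probing* if its first pull lies in the probe part. The time of that pull is deterministic, because nothing is observed earlier in the test.

**Lemma 8.** One can choose $q$ so that every probing plan has $e_\pm\ge\lambda/2$, and every plan has $e_++e_-\ge g$, where $g\gtrsim\delta/\Lambda^8$.

*Proof.* See Appendix G. ∎

### D. Completion of the proof

Condition on all delays. The number of complete frames is then a fixed $M\gtrsim T/\Lambda^6$. A monitor that knows $\sigma$ can be disciplined and use an optimal plan in every test. By Lemma 7, the regret is therefore at least
$$\sum_{i,j}E_{ij}(\sigma)-O(K_0),$$
where $E_{ij}(\sigma)$ is the disciplined learner's expected total excess in those of the $M$ tests that have context $(i,j)$.

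Let $\sigma$ and $\sigma'$ differ only at $(i,j)$, with $\sigma_{ij}=+$. Consider the expected number, under $\sigma$, of probing plans used in this context. If it is at least $1/(2\iota)$, then $E_{ij}(\sigma)\ge\lambda/(4\iota)$.

Suppose it is smaller. Only these probing plans yield observations whose law depends on the sign. Each contributes at most $\iota$ to the divergence, by Lemma 5, convexity and data processing. By the chain rule and Pinsker's inequality, the laws of the learner's history under $\sigma$ and $\sigma'$ are within TV distance $1/2$.

The same then holds, in each frame, for the plan that the learner would use if the context were $(i,j)$. That context occurs with probability $4^{-b}$, independently of the past. Lemma 8 gives
$$E_{ij}(\sigma)+E_{ij}(\sigma')\ge4^{-b}Mg/2.$$

Average over uniform signs and sum over contexts. The mean total excess is at least
$$\frac12\min\Big\{\frac{\lambda4^b}{4\iota},\frac{Mg}2\Big\}\gtrsim\min\Big\{\frac{4^b\delta^{-2/\theta}}{\Lambda^6},\frac{T\delta}{\Lambda^{14}}\Big\}=\frac{T\delta}{\Lambda^{14}}.$$
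This holds for every choice of delays, so it holds after averaging over them. Finally, $T\delta=4^{b(1-\gamma)}T^\gamma$, $4^b\ge S^2/(4\Lambda^{32})$ and $1-\gamma\le1/3$. Since $14+32/3<25$, some $\sigma$ has the claimed regret for large $T$. ∎

## VII. Conclusion

We determined the minimax regret of pull-based AoII minimization for unknown hidden Markov sources, in both the horizon and the number of states. Once more than half of the packets are lost, a monitor that receives only fresh readings learns at a polynomially slower rate. Resending lost readings at one bit per packet removes this penalty, so stale data are valuable for learning in exactly that regime.

The results are information-theoretic. Algorithm 1 is not claimed to run in polynomial time, and the powers of $\tau$ and $\log T$ are not optimized. We have kept the last-value estimator of [4]; joint learning of the estimator and the schedule is not treated.

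## Appendix A: Proof of Proposition 1

The minorization gives $\mathrm{TV}(P^t(z,\cdot),\nu)\le(1-\alpha)^{\lfloor t/k\rfloor}$, and hence (M1). Each stretch of $k\lceil\alpha^{-1}\log(2/p_0)\rceil$ slots ends with a given value unerased with conditional probability at least $\rho p_0/2$. This gives (M2). If $f$ is injective, one unerased reading makes $Z(0)$ and $Z(\tau)$ conditionally independent, so (M2) implies (M3).

In general, we use the contraction argument of [17]. Put $I_t=I(Z(0);Z(t)\mid Y_{1:t})$. By data processing and the chain rule, $I_t$ is nonincreasing, and $I_0\le\log S$.

The kernel from $Z(t)$ to $(Y_{t+1:t+k-1},Z(t+k))$ has a component of mass $\alpha'=\alpha(1-\rho)^{k-1}$ that does not depend on its input. Convexity of mutual information in the channel gives
$$I(Z(0);Y_{t+1:t+k-1},Z(t+k)\mid Y_{1:t})\le(1-\alpha')I_t.$$
Adjoining $Y(t+k)$ does not change the left side. By the chain rule, that side is at least $I_{t+k}$. Thus $I_\tau\le\varepsilon^2$, and Pinsker's inequality gives (M3). ∎

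## Appendix B: Proof of Lemma 1

We may assume that $n>3\tau$ and that the given policy $\phi$ is deterministic. Call $\phi$ with its initial condition the *reference system*.

The new policy idles for $\tau$ slots and then pulls for $\tau$ slots, observing $W=Y_{\tau+1:2\tau}$. It privately draws a word $V$ from the reference system's conditional law of $Y_{1:\tau}$ given $W$. In the reference system, put $V=Y_{1:\tau}$. Conditional laws on null events are chosen arbitrarily.

We claim that the laws of $(V,W,Z(2\tau))$ in the two systems are within $6\varepsilon$. In both systems, the law of $Z(\tau)$ is within $\varepsilon$ of $\nu$, and $Z(2\tau)$ is independent of $V$ given $(Z(\tau),W)$. Replace $Z(2\tau)$ by a fresh draw from its stationary conditional law given $W$. By (M3), this changes each law by at most $2\varepsilon$. After the replacement, both triples are produced from $W$ by the same kernel, and the two laws of $W$ are within $2\varepsilon$. This proves the claim.

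From slot $2\tau+1$, the new policy runs a virtual copy of $\phi$ whose past is determined by $(V,W)$ and whose future observations come from the real system. For $t>3\tau$, the virtual truncated cost depends only on $(V,W)$ and on the source and channel after time $2\tau$. By the claim, its expected sum is at most $J+6\varepsilon nB$.

If the virtual estimate at time $2\tau$ is $\perp$, the new policy simply copies the virtual pulls. Its truncated cost is then never larger than the virtual one.

Otherwise, it pulls in every slot until it receives a value equal to the virtual estimate at the end of that slot. It copies the virtual pulls thereafter, and the two costs agree. This happens as soon as the virtual copy gets a delivery, or its old estimate is delivered. By (M2), it happens by time $3\tau$ with probability at least $1-\varepsilon$.

The expected truncated cost is therefore at most $J+3\tau B+7\varepsilon nB\le J+4\tau B$. ∎

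## Appendix C: Proof of Lemma 3

Let $\bar\mu=(\mu+\mu')/2$ and $p_j=\mu(W_{1:j})/(2\bar\mu(W_{1:j}))$. Under $\bar\mu$, this is a martingale starting from $1/2$, and
$$\sum_j\mathbb E_{\bar\mu}(p_j-p_{j-1})^2=\mathbb E_{\bar\mu}(p_\ell-\tfrac12)^2=\sum\frac{(\mu-\mu')^2}{8(\mu+\mu')}\le\frac{H^2}4.$$
Bayes' rule gives
$$\mathbb E_{\bar\mu}\big[|p_j-p_{j-1}|\,\big|\,W_{1:j-1}\big]=2p_{j-1}(1-p_{j-1})v_j.$$

Let $\mathcal E_j=\{|p_{j-1}-1/2|\le1/4\}$. On this event, the square of the right side is at least $v_j^2/8$. Hence
$$\sum_j\mathbb E_{\bar\mu}[v_j^2\mathbf 1_{\mathcal E_j}]\le2H^2.$$
Chebyshev's inequality gives $\bar\mu(\mathcal E_j^c)\le4H^2$. Apply Jensen's inequality to the terms $v_j^\theta\mathbf 1_{\mathcal E_j}$, bound $v_j$ by $1$ elsewhere, and use $\mu\le2\bar\mu$. ∎

## Appendix D: Proof of Lemma 4

All expectations are under $Q'$. Put
$$W_t=\mathbb E\Big[\sum_{t'>t}\bar C(t')\,\Big|\,Y_{1:t}\Big],$$
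and let $w_t$ be its minimum over words of positive probability. Given a minimizing word, the continuation of $\phi$ is a policy with cost $w_t$ from some initial condition. By Lemma 1, some policy costs at most $w_t+4\tau B$ from every initial condition. Switching to it after slot $t$ cannot improve on the optimal policy $\phi$. Therefore
$$W_t-w_t\ge0,\qquad\mathbb E(W_t-w_t)\le4\tau B.$$

For $t'>t$, the variable $g_t$ is a function of $Y_{1:s(t')}$, and it is also a function of $Y_{1:t}$. Hence
$$\mathrm{Cov}\Big(g_t,\sum_{t'>t}g_{t'}\Big)=\mathrm{Cov}\Big(g_t,\sum_{t'>t}\bar C(t')\Big)=\mathrm{Cov}(g_t,W_t-w_t)\le4\tau B^2.$$
It follows that $\mathrm{Var}\,\Psi\le LB^2+8\tau LB^2\le9\tau LB^2$. ∎

## Appendix E: Proof of Lemma 5

If $\rho\ge1/2$, take $n=1$ and $(\Delta_0,\Delta_1)=(\delta,-\delta)$. The divergence is at most $\delta^2$, even without erasures.

Now let $\rho<1/2$. Put $s=s_0+\log(1/\delta)$, where $s_0$ is a sufficiently large constant depending on $\rho$.

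*Step 1: a polynomial.* Let $\beta=1+5/s$ and
$$F(z)=\exp\Big(-s\,\frac{\beta+z}{\beta-z}\Big)=\sum_KF_Kz^K.$$
Since $|F|\le1$ on $|z|<\beta$, we have $|F_K|\le\beta^{-K}$. Let $\tilde F$ keep the terms of degree less than $n_0=\lceil3s(s+5)/\theta\rceil$. On $|z|\le1+4/s$,
$$|F-\tilde F|\le(s+5)e^{-n_0/(s+5)}\le e^{-2s/\theta}.$$
Define
$$\Delta(z)=\sum_K\Delta_Kz^K=(1-z)\tilde F(z),\qquad n=n_0+\lceil4s^3/\theta\rceil.$$
Then $|\Delta_K|\le2$ and $\sum_K\Delta_K=0$. The function $F$ is positive on $[0,1]$ and at least $e^{-s-2}$ on $[0,1/s]$. Thus
$$\sum_K\frac{\Delta_K}{K+1}=\int_0^1\Delta(z)\,dz\ge\frac{e^{-s-2}}{2s}-e^{-2s}\gtrsim\frac\delta s.$$

The $4/s$-neighborhood of $\mathbb D_\rho$ lies in the disk with diameter $[1-2\rho-4/s,\ \beta]$. On that disk,
$$\mathrm{Re}\,\frac{\beta+z}{\beta-z}\ge\frac{2-2\rho+1/s}{2\rho+9/s}\ge\frac1\theta-O(1/s).$$
Consequently,
$$|\Delta(z)|\lesssim e^{-s/\theta}\quad\text{whenever }\mathrm{dist}(z,\mathbb D_\rho)\le4/s. \tag{4}$$

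*Step 2: both symbol counts.* The observed zeros and the observed ones both carry information about $K$, so we need a bound in two variables. Let $|p-\rho|\le1/s$; then $0<p\le1/2$. For $|\zeta_1|=|\zeta_2|=1$, put $x=1-p+p\zeta_1$, $y=1-p+p\zeta_2$, and
$$\Phi_p(\zeta_1,\zeta_2)=\sum_{K\le n_0}\Delta_Kx^Ky^{n-K}.$$
We have $|y|^2=1-\frac{1-p}p|1-y|^2\le1-|1-y|^2$. If $|1-y|\ge1/s$, then
$$|\Phi_p|\le2(n_0+1)e^{-(n-n_0)/(2s^2)}\le e^{-s/\theta}.$$
Otherwise $|x/y-x|\le2/s$, and $x$ is within $2/s$ of $\mathbb D_\rho$. Then (4) applies to $\Phi_p=y^n\Delta(x/y)$. In both cases $|\Phi_p|\lesssim e^{-s/\theta}$. By Cauchy's formula, every coefficient of $\Phi_p$ obeys the same bound.

*Step 3: the divergence.* Condition on the erasure pattern, and let $r$ be the number of unerased coordinates. The number $j$ of observed zeros is then a sufficient statistic. Given $K$, it has a hypergeometric law $\mathrm{Hyp}(j\mid K,r)$. The coefficient of $\zeta_1^j\zeta_2^{r-j}$ in $\Phi_p$ is
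$$\Pr(\mathrm{Bin}(n,p)=r)\sum_K\Delta_K\,\mathrm{Hyp}(j\mid K,r).$$

Suppose $|r/n-\rho|\le1/s$, and choose $p=r/n$. The first factor is at least $1/(n+1)$, since $r$ is the mode. The probabilities of each $j$ under the two signs thus differ by $O(e^{-s/\theta})$.

If $K$ were uniform, the string would be a uniform mixture of i.i.d. Bernoulli strings, and $j$ would be uniform on $\{0,\dots,r\}$. Under either sign, each $j$ therefore has probability at least $1/(2(r+1))$. The conditional chi-square divergence, and hence the conditional KL divergence, is $O(n^2e^{-2s/\theta})$.

By Hoeffding's inequality, the other erasure patterns have total probability at most $2e^{-2n/s^2}\le2e^{-8s/\theta}$. On them the likelihood ratio is at most $3$. Averaging over patterns completes the proof. ∎

## Appendix F: Proof of Lemma 7

The disciplined learner simulates the original one. In each run it learns the symbol and $G$, and it generates any later channel outcomes of that run privately. In each test it makes the same pulls as the simulated learner. We compare the two costs path by path over the complete frames.

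Call a frame *regular* if the original learner gets a delivery in each of its runs, and also in the last run of the preceding frame, if there is one. In a regular frame, both learners enter each run with the same AoII and the same estimate, which differs from the run's symbol. The disciplined learner obtains its delivery no later and with no more pulls. The test costs agree. So the disciplined learner pays no more in a regular frame.

Call a run *lost* if the original learner is wrong throughout it. A lost run costs at least $R^2/2$, and its frame is irregular.

Consider a run with symbol $x$ and no delivery. Either it is lost, or the estimate was already $x$. The symbol $x$ occurs neither in the previous run nor in any test between the two runs. In the second case, the estimate was therefore $x$ throughout the previous run, which was lost. This second case cannot occur in the very first run, since $\hat X(0)=0\ne3$.

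Thus every irregular frame contains a lost run or directly follows a frame that does. If there are $I$ irregular frames, the original learner pays at least $IR^2/4$ in them. For large $T$, this is at least $IK_0$, which bounds the disciplined learner's cost there. The last incomplete frame adds at most $K_0$. ∎

## Appendix G: Proof of Lemma 8

Suppose that no pull is made in the probe part. The AoII at its end is then the number of trailing ones. For a uniform string with $K$ zeros, this number has mean $(n+1)/(K+1)-1$. Under the two signs, the mean is therefore
$$a_\pm=a_0\pm\omega,\qquad\omega=\frac\eta4\sum_K\frac{\Delta_K}{K+1}\gtrsim\frac\delta{\Lambda^8},\qquad0\le a_0\le\eta n\le1.$$
Define
$$W(a)=\sum_{j=1}^h(a+j)+\kappa(a+h),\qquad q=\frac{\lambda}{\rho W(a_0)}.$$
Since $h\le W(a_0)\lesssim1$, we have $q<1$ and $q\gtrsim1$.

*Plans that do not probe.* These plans all have the same expected cost in the probe part. Beyond it, the plan that never pulls pays $qW(a_\pm)$.

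Consider a plan whose first pull is in the decision part. Let $p\ge\rho$ be its probability of at least one delivery. This event is independent of the source, and the expected number of pulls is at least $p/\rho$. Relative to never pulling, the plan therefore costs at least
$$p\Big(\frac\lambda\rho-qW(a_\pm)\Big)=\mp\,pq(h+\kappa)\omega.$$
Equality holds, with $p=\rho$, for a single pull in the first decision slot.

Put $g_0=\rho q(h+\kappa)\omega$. Never pulling has $e_+\ge g_0$. Every other plan that does not probe has $e_-\ge g_0$.

*Probing plans.* Replace the probe part by all zeros, keeping $q$ fixed. This changes the expected test cost of any plan by $O(\eta\Lambda^6)$, which is at most $\lambda/4$ for large $T$. In the altered test, pulls in the probe part change no estimate and reveal nothing about the decision symbol. Every probing plan then has excess at least $\lambda$. Its original excess is therefore at least $\lambda/2$.

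The lemma follows with $g=\min\{g_0,\lambda\}$. ∎

## Appendix H: Proof of Theorem 3

*Upper bound.* The sensor stores its $mL$ exploration readings. After exploration, the monitor keeps pulling until these have been uploaded through the extra bits. This takes $mL\lceil\log_2N\rceil/\rho$ slots on average. The monitor then maximizes the likelihood of the unerased blocks, and starts step 3 of Algorithm 1 at the next episode.

In Section III-B, replace $Y(t)$ by $(X(t),c(t))$. The truncated cost is a function of this sequence, so $|g_t^Q-g_t^{Q'}|\le Bv_t$. Lemma 1 is unchanged, and the proofs of Lemma 4 and Proposition 2 apply to the new sequence with $\theta=1$. Section V with $\theta=1$, together with the cost of the upload, gives the bound.

*Lower bound.* For every $\rho$, use $\theta=1$ and the pair with $n=1$ from Appendix E. At the end of each test, reveal its decision symbol to the learner. If the plan was probing, also reveal the unerased probe symbol. Each probing plan still contributes divergence at most $\delta^2$.

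The disciplined learner now knows all earlier readings of the simulated sensor. It can therefore simulate the extra bits in the runs, and Lemma 7 holds.

Include the sensor's rule in the definition of a plan. The proof of Lemma 8 is unchanged, because extra bits arrive only with deliveries and cannot depend on the decision symbol before it is read. Probing plans are suboptimal. For the other plans, no further cost need be paid after the first delivery. An optimal plan therefore needs no extra bit and is available to the benchmark. Section VI-D completes the proof. ∎

## Appendix I: Proof of Theorem 4

It suffices to replace Lemma 2 by $|g_t^Q-g_t^{Q'}|\le2\Gamma Bv_t$. Proposition 2 and Section V then apply with $\theta=1$ and an extra factor $\Gamma$. Condition throughout on $Y_{1:s(t)}$.

(a) Under each source, $X_{s(t)+1:t}$ is a Markov chain. An adjacent pair is unerased with probability $\rho^2$, so its two laws are within $v_t/\rho^2$. The same bound holds for the first reading. At each step, the expected TV distance between the two transition rows is thus at most $2v_t/\rho^2$. Coupling step by step shows that the laws of the whole window are within $2\tau v_t/\rho^2$. The claim follows because $\bar C(t)$ is a function of this window and the independent channel outcomes.

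(b) Keep $j$ and $w$ from the proof of Lemma 2. For $i\ge0$, put
$$e_i(x)=(\mathbb E_Q-\mathbb E_{Q'})\big[w\,\mathbf 1\{\hat X(t-j)=x\}\,\mathbf 1\{X(t')\ne x\text{ for }t-j<t'\le t-j+i\}\big].$$
All $i$ readings are unerased with probability $\rho^i$. Hence $\sum_x|e_i(x)|\le2v_t\rho^{-i}$ for $i\le j$.

Each of the two expectations has the form $a^\top M^i\mathbf 1$, where $M$ is substochastic of order at most $S$. Thus the linear functional $z^i\mapsto e_i(x)$ vanishes on the multiples of a polynomial $\chi_x=\prod_l(z-r_l)$ of degree at most $2S$, with all $|r_l|\le1$.

Newton's interpolation formula writes $z^j$ modulo $\chi_x$ as a combination of the products $\prod_{l\le i}(z-r_l)$ with $i\le\min\{j,2S-1\}$. The coefficient of the $i$-th product is a complete homogeneous polynomial of degree $j-i$ in $r_1,\dots,r_{i+1}$, so its modulus is at most $\binom ji$. Expanding the products gives
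$$\sum_x|e_j(x)|\le2v_t\sum_{i<2S}\binom ji(1+1/\rho)^i\le2v_t(2\tau/\rho)^{2S}.$$
This bounds $|F(0)|$ in the proof of Lemma 2. Summing over $j$ and adding the transmission cost gives the claim. ∎
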